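# Cylindrical Decomposition Meets 2-Treedepth: Tight Bounds for Two-Variable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. recently showed that cylindrical algebraic decomposition (CAD) and Fourier–Motzkin elimination (FME) have single exponential worst-case size when the primal graph has constant treewidth. We ask how large they must be on a given graph, and we answer this for *binary systems*, in which every polynomial has at most two variables. The governing parameter is neither treewidth nor treedepth, but the *2-treedepth* $t$. On every graph with $n$ vertices and at least one edge, one variable ordering gives every binary system of $s$ integer polynomials of degree at most $d$ a CAD with at most $(nsd)^{2^t n^4}$ cells. Conversely, four linear polynomials per edge force at least $2^{2^{t-2}/n}$ cells in every CAD under every ordering. The same bounds hold for FME on linear inequalities without redundancy removal. With polynomially many linear polynomials having large coefficients, the CAD lower bound survives every affine change of coordinates. Finally, for some $\varepsilon>0$, it is NP-hard to find an ordering that admits a CAD with at most $\mathrm{OPT}^{2^{\varepsilon n}}$ cells, where $\mathrm{OPT}$ is the minimum over all orderings.

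**Keywords:** Quantifier Elimination · Cylindrical Algebraic Decomposition · Fourier–Motzkin Elimination · Variable Ordering · 2-Treedepth

## 1 Introduction

Two classical procedures for real quantifier elimination remove one variable at a time. *Fourier–Motzkin elimination* (FME) handles linear inequalities, and *cylindrical algebraic decomposition* (CAD) [3] handles polynomial constraints. Each step can square the number of constraints, and for CAD a doubly exponential worst case is unavoidable [4]. Much depends on the variable ordering. It can make the difference between a constant and a doubly exponential number of cells [2], and many heuristics have been designed to choose it [13].

One guide to a good ordering is the *primal graph*, which joins two variables when they occur in a common constraint. Li, Xia, Zhang and Zheng [8] bound the size of a CAD in terms of the height of an elimination tree of this graph. The least possible height is the *treedepth*. Wu, Zhu, Goharshady, An, Xia and Zhan [15] use balanced tree decompositions to obtain single exponential bounds for both procedures when the *treewidth* is constant.

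These results give sufficient conditions. They leave open which feature of the graph causes the growth: **For a given primal graph, how large must CAD and FME be in the worst case when the ordering is chosen as well as possible?** We answer this question for constraints with at most two variables. If the graph is triangle-free, all constraints are of this kind.

The answer involves the *2-treedepth* $\mathrm{td}_2(G)$, which Huynh, Joret, Micek, Seweryn and Wollan [7] introduced to study graphs without long ladder minors. Treedepth counts the rounds of vertex deletion needed to destroy a graph when its components are treated in parallel. The 2-treedepth also allows splitting at cut vertices at no cost.

**Contributions.** Let $G$ have $n$ vertices, at least one edge, and 2-treedepth $t$.

- For two-variable constraints of polynomial number and degree, the worst-case size under the best ordering is $2^{2^{t\pm O(\log n)}}$ (Thm. 3). This holds for CAD, and for FME without redundancy removal. The CAD lower bound applies to every decomposition, whichever algorithm builds it.
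- The CAD lower bound also holds when arbitrary affine coordinates may be chosen, for a system with larger coefficients (Thm. 4).
- A graph class admits single exponential bounds for two-variable constraints exactly when $t=O(\log n)$ (Cor. 1). It follows that the constant treewidth hypothesis of [15] cannot be weakened within minor-closed classes.
- Finding a good ordering is NP-hard, even if the double exponent may exceed the optimum by $\varepsilon n$ for a fixed $\varepsilon>0$ (Thm. 5).

The closest upper bounds are those of [8, 15]. They allow more variables per constraint, but on binary systems their exponents can be superpolynomially larger than ours (Exmp. 1). The closest lower bound is due to Brown and Davenport [2], who constructed a particular family that is doubly exponential in every ordering. To our knowledge, neither a matching bound for each prescribed graph nor the hardness of choosing a CAD ordering was known.

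Our hard instances use repeated composition of maps, as in [2, 4]. Composing two-variable inequalities along walks is classical [14], and Gruber and Holzer [5] found a similar link between regular expression size and cycle rank. The main new ingredient is the counting argument of Sect. 3.1, which shows that *every* ordering pays for the 2-treedepth. The lower bounds concern the two procedures, not the decision problem. Existential sentences can be decided in single exponential time [10], and conjunctions of two-variable linear inequalities in polynomial time [6].

**Outline.** Sect. 2 fixes notation. Sect. 3 attaches a number to each ordering and relates its minimum to 2-treedepth. Sect. 4 shows that this number controls CAD and FME. Sect. 5 proves the hardness result, and Sect. 6 concludes.

## 2 Preliminaries

Logarithms are to base 2. Unless stated otherwise, $G=(V,E)$ is a simple graph with $n$ vertices and at least one edge. Each vertex $v$ carries a real variable $x_v$. An *ordering* is a linear order $<$ on $V$, and smaller vertices are eliminated first. Once it is fixed, we identify $V$ with $\{1,\dots,n\}$. As in the complexity analysis of [15], all variables are eliminated, so every ordering is allowed.

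### 2.1 Binary Systems, FME, and CAD

**Binary Systems.** A *binary system on $G$* is a nonempty finite set $P$ of nonconstant integer polynomials, each involving either one variable or two adjacent variables. We write $s=|P|$ and let $d$ be the largest total degree.

**Fourier–Motzkin Elimination (FME).** For linear $P$, we run FME on $\bigwedge_{p\in P}p\le0$. To eliminate $x_w$, it replaces the inequalities containing $x_w$ by all comparisons of a lower bound on $x_w$ with an upper bound. Redundant inequalities are kept. Let $\mathrm{fme}(P,<)$ be the number of distinct inequalities that occur during the run, up to positive scaling and including the input.

**Cylindrical Algebraic Decomposition (CAD).** A CAD is a sequence of finite partitions $\mathcal D_1,\dots,\mathcal D_n$, where $\mathcal D_i$ partitions the space with coordinates $x_i,\dots,x_n$. Starting from the one-point space $\mathcal D_{n+1}$, we obtain $\mathcal D_i$ by cutting the cylinder over each cell of $\mathcal D_{i+1}$ along the graphs of continuous semialgebraic functions $\xi_1<\dots<\xi_r$. The graphs are *sections*, and the remaining bands are *sectors*. The number of cells of the CAD is $|\mathcal D_1|$.

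Let $\mathrm{cad}(P,<)$ be the least number of cells of a CAD on whose cells every $p\in P$ has constant sign. Our lower bounds need less. A CAD is *adapted* to $P$ if the zero set of $\prod_{p\in P}p$ is a union of cells. Equivalently, $\bigwedge_{p\in P}p^2>0$ has a constant truth value on each cell.

For upper bounds we use Lazard's projection. It maintains a set of irreducible polynomials, initially the nonconstant irreducible factors of the members of $P$. When $x_w$ is eliminated, let $F_w$ be the set of current polynomials that contain $x_w$. They are replaced by the nonconstant irreducible factors of their nonzero leading coefficients, trailing coefficients, discriminants and pairwise resultants with respect to $x_w$.

**Theorem 1 ([9, Algorithm 2.12 and Sect. 5]).** *For every finite set of nonzero integer polynomials and every ordering, Lazard's method produces a sign-invariant CAD in which each cylinder in direction $x_w$ has at most $\sum_{f\in F_w}\deg f$ sections.*

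In [9] the cells are shown to be valuation-invariant, which implies sign-invariance. The sections are given by the real roots of the Lazard evaluations of the members of $F_w$, which yields the stated count.

### 2.2 Treedepth and 2-Treedepth

**Treedepth.** The treedepth $\mathrm{td}(G)$ is 0 for the graph without vertices. It is the maximum over the components if $G$ is disconnected, and $1+\min_v\mathrm{td}(G-v)$ otherwise.

**2-Treedepth [7].** A *block* is a maximal connected subgraph without a cut vertex of its own. Thus it is a 2-connected subgraph, a bridge, or an isolated vertex. The 2-treedepth is 0 for the graph without vertices, and otherwise

$$
\mathrm{td}_2(G)=\begin{cases}\max_B \mathrm{td}_2(B)&\text{if $G$ has several blocks $B$,}\\ 1+\min_v \mathrm{td}_2(G-v)&\text{if $G$ is a single block.}\end{cases}
$$

It is monotone under subgraphs, and deleting a vertex lowers it by at most one [7]. Induction gives $\mathrm{td}_2(K_k)=k$ and $\mathrm{tw}(G)+1\le\mathrm{td}_2(G)\le\mathrm{td}(G)$, where $\mathrm{tw}$ denotes treewidth.

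*Example 1 (Running Example).* Fix $k\ge2$ and $h\geq 1$. We define two graphs with $n=k^h$ vertices.

Let $T_0$ be a single root vertex. Form $T_h$ from $k$ copies of $T_{h-1}$ by joining their roots into a clique, and keep one of these roots as the root. Every block is $K_k$, so $\mathrm{tw}(T_h)=k-1$ and $\mathrm{td}_2(T_h)=k$. After at most $k-1$ deletions some copy is untouched, and all untouched copies lie in one component. Hence $\mathrm{td}(T_h)\ge k-1+\mathrm{td}(T_{h-1})>h(k-1)$.

Let $W_h$ have vertices $1,\dots,k^h$, with $i$ and $j$ adjacent when $0<|i-j|\le k$. Its treewidth is at most $k$, and $W_1=K_k$. For $h\ge2$ it is $k$-connected, so the first $k-1$ steps of the recursion for $\mathrm{td}_2$ are deletions. These miss one of $k$ disjoint copies of $W_{h-1}$. Hence $\mathrm{td}_2(W_h)>h(k-1)$.

Now take $h=\lceil k/\log k\rceil$, so that $2^k\le n\le k2^k$. Both graphs have treewidth at most $\log n$ and treedepth $\Omega(\log^2n/\log\log n)$, so bounds based on height have a superpolynomial exponent for both. By Cor. 1 below, the true worst case for binary systems is single exponential on $T_h$ but not on $W_h$.

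## 3 Exploiting Block Structure in Variable Elimination

Eliminating $x_w$ from $x_u=2x_w+j_1$ and $x_w=2x_v+j_2$ gives $x_u=4x_v+2j_2+j_1$. In general, a derived constraint in two variables is a composition of input constraints along a walk. The next definition records the length of the longest such walk.

**Definition 1 (Derivation Length).** Fix an ordering. For distinct $u,v$, define $L(u,v)=L(v,u)$ by recursion on $\min(u,v)$ as the largest of the following numbers:

- $0$;
- $1$, if $uv\in E$;
- $L(w,u)+L(w,v)$, for each $w<\min(u,v)$ for which both summands are positive.

Put $L(G,<)=\max_{u\ne v}L(u,v)$, and let $\lambda(G)$ be the minimum of $L(G,<)$ over all orderings.

The number $L(G,<)$ is computable with $O(n^3)$ additions and comparisons. By induction, $L(u,v)\le2^{u-1}$ for $u<v$, with equality in $K_n$. So $L(G,<)\le2^{n-2}=\lambda(K_n)$.

**Theorem 2.** *If $G$ has $n$ vertices, at least one edge, and 2-treedepth $t$, then*

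$$\frac{2^{t-2}}{n-1}\le\lambda(G)\le2^{t-2}(n-1)^2 .$$

The lower bound follows from Lems. 1 and 2, and the upper bound from Lem. 4.

### 3.1 A Lower Bound for Every Ordering

The idea is to find a quantity that is bounded in terms of $L(G,<)$ and that, in a 2-connected graph, can be halved by deleting one vertex.

**Definition 2 (Chain).** A *chain* in an ordered graph is a sequence $b_0<b_1<\dots<b_r$, with $r\ge1$, such that

- $b_0b_1$ is an edge, and
- for $2\le i\le r$, there is a path from $b_0$ to $b_i$ whose vertices other than $b_i$ are all smaller than $b_{i-1}$.

Let $\mathrm{ch}(G)$ be the largest number of chains that end at one vertex.

Subgraphs inherit the ordering, and their chains are chains of $G$.

**Lemma 1.** *Every ordered graph $G$ with an edge satisfies $\mathrm{td}_2(G)\le2+\log\mathrm{ch}(G)$.*

*Proof.* We use induction on the number of vertices. The claim is clear for $K_2$. If $G$ has several blocks, apply the induction hypothesis to a block of largest 2-treedepth, which has an edge. So assume that $G$ is 2-connected. Let $z$ be its last vertex, and put $c=\mathrm{ch}(G)$.

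Every chain $b_0<\dots<b_r$ with $b_r\ne z$ can be extended. Indeed, take a path from $b_0$ to $z$ in $G-b_r$, and let $b_{r+1}$ be its first vertex larger than $b_r$. Repeating this step, we fix for every chain an extension that ends at $z$. Distinct chains with the same last vertex have distinct extensions.

Let $b$ be the smallest vertex at which more than $c/2$ chains end. We claim that $\mathrm{ch}(G-b)\le c/2$. At a vertex $v<b$, at most $c/2$ chains end, by the choice of $b$. For $v>b$, compare two families:

- the extensions of the chains of $G$ that end at $b$;
- the extensions, in $G$, of the chains of $G-b$ that end at $v$.

Every member of the first family contains $b$. No member of the second does, because all added terms exceed $v$. Both families consist of chains ending at $z$, so together they have at most $c$ members. The first has more than $c/2$, which proves the claim.

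Since $G-b$ has an edge, $\mathrm{td}_2(G)\le1+\mathrm{td}_2(G-b)\le3+\log(c/2)=2+\log c$. ∎

**Lemma 2.** *Every ordering satisfies $\mathrm{ch}(G)\le(n-1)\,L(G,<)$.*

*Proof.* If a path joins $u$ and $v$ and its inner vertices are smaller than both, then $L(u,v)>0$. To see this, split the path at its largest inner vertex and use induction, as in the fill criterion of [12].

Fix a vertex $a$. It suffices to show that at most $L(G,<)$ chains start at $a$ and end at any given vertex. Put $a_0=a$. Given $a_i$, let $N_i$ be the set of vertices $v>a_i$ that can be reached from $a$ by a path whose other vertices are at most $a_i$. Put $a_{i+1}=\min N_i$, and stop when $N_i$ is empty. We need three facts.

(i) We have $N_i\setminus\{a_{i+1}\}\subseteq N_{i+1}$, directly from the definition. Hence every member of $N_i$ equals $a_j$ for some $j>i$.

(ii) We have $L(a_i,v)>0$ for $v\in N_i$. Indeed, there is a walk from $a_i$ through $a$ to $v$ whose vertices other than $v$ are at most $a_i$. It contains a path from $a_i$ to $v$ with inner vertices smaller than $a_i$.

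(iii) In a chain starting at $a$, the term after $a_0$ lies in $N_0$, and for $i\ge1$ a term following $a_i$ lies in $N_{i-1}$. The first statement is clear. If $v$ follows $a_i$, some path from $a$ to $v$ has all its other vertices smaller than $a_i$. The first vertex of this path that exceeds $a_{i-1}$ lies in $N_{i-1}$. It is therefore at least $a_i$, so it is $v$.

By (i) and (iii), all terms of a chain starting at $a$ are among the $a_i$. For $v\in N_i$, let $A_i(v)$ count the chains from $a$ to $v$ whose second last term is at most $a_i$. In particular, $A_{i-1}(a_i)$ counts all chains from $a$ to $a_i$. We prove by induction on $i$ that

$$A_i(v)\le L(a_i,v)\qquad\text{for all }v\in N_i .$$

For $i=0$ we have $A_0(v)\le1\le L(a_0,v)$. Let $i\ge1$. If $v\notin N_{i-1}$, then by (i) the vertex $v$ lies in no $N_j$ with $j<i$, and (iii) gives $A_i(v)=0$. If $v\in N_{i-1}$, we count separately the chains whose second last term is $a_i$ and obtain

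$$A_i(v)\le A_{i-1}(v)+A_{i-1}(a_i)\le L(a_{i-1},v)+L(a_{i-1},a_i)\le L(a_i,v).$$

The last step uses Def. 1, which applies because both summands are positive by (ii). Thus at most $L(a_{i-1},a_i)\le L(G,<)$ chains lead from $a$ to $a_i$. ∎

### 3.2 Constructing a Good Ordering

For the upper bound we control a larger quantity. An *ascent* is a sequence $w_0<\dots<w_r$, with $r\ge0$, in which every $L(w_{j-1},w_j)$ is positive. Its *weight* is the sum of these numbers. Let $M(G,<)$ be the largest weight of an ascent. Then $L(G,<)\le M(G,<)$.

**Lemma 3.** *If $v$ is the last vertex, then $M(G,<)\le2M(G-v,<)+1$.*

*Proof.* The values of $L$ on pairs avoiding $v$ are the same in $G$ and in $G-v$. For $u\ne v$, let $M(u)$ be the largest weight of an ascent ending at $u$. We show that $L(u,v)\le M(u)+1$ by induction on $u$. If $L(u,v)\ge2$, then for some $w<u$ with $L(w,u)>0$,

$$L(u,v)=L(w,u)+L(w,v)\le L(w,u)+M(w)+1\le M(u)+1 .$$

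Hence an ascent whose last two terms are $u,v$ has weight at most $2M(u)+1$. ∎

**Lemma 4.** *Every graph with $n\ge1$ vertices and 2-treedepth $t$ has an ordering with $M(G,<)\le2^{t-2}(n-1)^2$.*

*Proof.* We use induction on $n$. The case $n=1$ is trivial. An ascent stays in one component, so we may assume that $G$ is connected and $n\ge2$. Then $t\ge2$.

*Case 1: $G$ is a single block.* Choose $v$ with $\mathrm{td}_2(G-v)=t-1$. Order $G-v$ by induction and put $v$ last. By Lem. 3,

$$M(G,<)\le2^{t-2}(n-2)^2+1\le2^{t-2}(n-1)^2.$$

*Case 2: $G$ has blocks $B_0,\dots,B_r$ with $r\ge1$.* Let $B_0$ have the most vertices, and put $n_i=|V(B_i)|-1$. Then $\sum_i n_i=n-1$. Root the tree of blocks and cut vertices at $B_0$. For $i\ge1$, let $c_i$ be the parent cut vertex of $B_i$, and put $V_i=V(B_i)\setminus\{c_i\}$. Together with $V_0=V(B_0)$, these sets partition $V$.

Order each $G[V_i]$ by induction. List the sets $V_i$ one after another, in order of nonincreasing distance of $B_i$ from $B_0$. Then $c_i$ is the last vertex of $B_i$. We have $M(B_0,<)\le2^{t-2}n_0^2$, and for $i\geq1$ Lem. 3 gives

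$$M(B_i,<)\le2^{t-1}(n_i-1)^2+1\le2^{t-1}n_i^2 .$$

We claim that if $u\in V_i$, $u<v$ and $L(u,v)>0$, then $v\in B_i$ and $L(u,v)$ has the same value in $B_i$ as in $G$. Use induction on $u$. Suppose that the edge $uv$, or a vertex $w<u$, contributes to $L(u,v)$. Let $B_j$ be the block containing that edge, or the block with $w\in V_j$. In both cases $u,v\in B_j$. Since $u<v$, we get $u\in V_j$, so $j=i$. All contributions therefore come from $B_i$, which proves the claim.

In an ascent, the steps that start in $V_i$ are consecutive, and by the claim they form an ascent of $B_i$. Using $n_i\le n_0$, we conclude that

$$M(G,<)\le2^{t-2}\Big(n_0^2+2\sum_{i\ge1}n_i^2\Big)\le2^{t-2}\Big(\sum_{i\ge0}n_i\Big)^2=2^{t-2}(n-1)^2.\qquad∎$$

## 4 Complexity Analysis

We now show that, for each ordering, $L(G,<)$ determines the logarithm of the worst-case size up to a factor $O(n^2\log(nsd))$. Thm. 2 then gives the optimum over all orderings.

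**Upper bounds for CAD and FME.** The resultant of two bivariate polynomials with respect to a shared variable has at most two variables. The resultant of a univariate and a bivariate polynomial has at most one. So univariate polynomials never give rise to bivariate ones, which is why cut vertices are cheap.

**Proposition 1.** *For every ordering and every binary system $P$ on $G$,*

$$\mathrm{cad}(P,<)\le(nsd)^{4n^2L(G,<)} .$$

*If $P$ is linear, the same bound holds for $\mathrm{fme}(P,<)$.*

*Proof.* Put $\Delta=sd$ and $K=(n\Delta)^{L(G,<)}\ge2$. By the observation above, every member of $\bigcup_wF_w$ has at most two variables. Let $D_{uv}$ be the sum of the total degrees of the members in exactly the variables $x_u,x_v$. Define $D_v$ likewise for the members in $x_v$ alone. The degrees in $F_v$ sum to $S_v=D_v+\sum_{u>v}D_{uv}$.

*Step 1: bivariate polynomials.* A member in $x_u,x_v$ divides an input polynomial, or a resultant of members in $x_w,x_u$ and in $x_w,x_v$ with $w<\min(u,v)$. The total degree of a resultant is at most the product of the total degrees. Hence

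$$D_{uv}\le\Delta\cdot[uv\in E]+\sum_{w<\min(u,v)}D_{wu}D_{wv}.\tag{1}$$

We show by induction on $\min(u,v)$ that $D_{uv}=0$ if $L(u,v)=0$, and that $D_{uv}\le(n\Delta)^{L(u,v)}/n$ in general. If $L(u,v)\le1$, the sum in (1) vanishes and both statements follow. Otherwise the right side has at most $n-1$ terms, each at most $(n\Delta)^{L(u,v)}/n^2$. In particular, $\sum_{u\ne v}D_{uv}\le K$ for every $v$.

*Step 2: univariate polynomials.* A member in $x_v$ alone divides an input polynomial, or it is created when some $x_w$ with $w<v$ is eliminated. In the second case, it divides the leading coefficient, trailing coefficient or discriminant of some $f\in F_w$ in the variables $x_w,x_v$, or the resultant of such an $f$ with another member of $F_w$. A discriminant has degree at most $(\deg f)^2$, so

$$D_v\le\Delta+\sum_{w<v}D_{wv}(2+S_w).\tag{2}$$

It follows that $S_v\le K(4+\max_{w<v}S_w)$, where an empty maximum is 0. By induction, $S_v+4\le4(K+1)^v\le K^{2n+2}$.

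*Step 3: counting.* By Thm. 1, the number of cells is at most

$$\prod_v(2S_v+1)\le K^{n(2n+3)}\le K^{4n^2}.$$

For FME, let $D_{uv}$ and $D_v$ count inequalities instead of degrees. Then (1) and (2) still hold. Eliminating $x_v$ creates at most $S_v^2$ inequalities, so the total is at most $s+nK^{4n+4}\le K^{4n+6}\le K^{4n^2}$. ∎

**Lower bounds for CAD and FME.** Our hard instance has four linear polynomials per edge:

$$P_G=\{\,x_u-2x_v-j,\;\;x_v-2x_u-j\;:\;uv\in E,\ j\in\{0,1\}\,\}.$$

We first identify hyperplanes that no CAD can avoid. Let $\mathcal A_1$ be a finite set of affine hyperplanes in $\mathbb R^n$. Call a hyperplane in the coordinates $x_i,\dots,x_n$ *vertical* if its equation does not involve $x_i$. For $i<n$, let $\mathcal A_{i+1}$ consist of the projections along $x_i$ of

- the vertical members of $\mathcal A_i$, and
- the nonempty intersections of two distinct nonvertical members of $\mathcal A_i$.

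These projections are again hyperplanes. Let $q_i$ be the number of nonvertical members of $\mathcal A_i$. Enlarging $\mathcal A_1$ cannot decrease $q_i$.

**Lemma 5.** *If $\bigcup\mathcal A_1$ is a union of cells of a CAD, then this CAD has at least $q_i$ cells for every $i<n$.*

*Proof.* Suppose that $\bigcup\mathcal A_i$ is a union of cells of $\mathcal D_i$. Then the number of its points above a base point, possibly infinite, is constant on each cell of $\mathcal D_{i+1}$. This number equals $q_i$ exactly when the base point lies outside $\bigcup\mathcal A_{i+1}$. Hence $\bigcup\mathcal A_{i+1}$ is a union of cells of $\mathcal D_{i+1}$. By induction, this holds at every level.

Over a cell outside $\bigcup\mathcal A_{i+1}$ there are at least $q_i$ sections. Thus $|\mathcal D_1|\ge|\mathcal D_i|\ge q_i$. ∎

**Proposition 2.** *For every ordering, every CAD adapted to $P_G$ has at least $2^{L(G,<)}$ cells, and $\mathrm{fme}(P_G,<)\ge2^{L(G,<)}$.*

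*Proof.* Let $\mathcal A_1$ consist of the zero sets of the members of $P_G$. We claim that whenever $\ell=L(u,v)>0$, the set $\mathcal A_{\min(u,v)}$ contains the hyperplanes

$$x_u=2^\ell x_v+j,\qquad j=0,1,\dots,2^\ell-1.\tag{3}$$

We use induction on $\ell$. If $\ell=1$, these are input hyperplanes, and they are vertical at all levels before $\min(u,v)$.

Otherwise $\ell=\ell_1+\ell_2$, where $\ell_1=L(w,u)$ and $\ell_2=L(w,v)$ are positive and $w<\min(u,v)$. By induction, $\mathcal A_w$ contains the nonvertical hyperplanes

$$x_u=2^{\ell_1}x_w+j_1\quad(0\le j_1<2^{\ell_1}),\qquad x_w=2^{\ell_2}x_v+j_2\quad(0\le j_2<2^{\ell_2}).$$

Their intersections project to (3) with $j=2^{\ell_1}j_2+j_1$, which takes every required value. These projections stay vertical until level $\min(u,v)$. This proves the claim, and Lem. 5 gives the bound for CAD.

For FME, replace "$=$" by "$\le$" in (3) and in the two families above. The first family then gives lower bounds on $x_w$ and the second gives upper bounds, so the same induction applies. ∎

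Combining Thm. 2 with Props. 1 and 2 gives the main result.

**Theorem 3.** *Let $G$ have $n$ vertices, at least one edge, and 2-treedepth $t$.*

1. *There is an ordering for which every binary system $P$ on $G$ satisfies $\mathrm{cad}(P,<)\le(nsd)^{2^tn^4}$. For linear $P$, the same bound holds for $\mathrm{fme}(P,<)$.*
2. *For every ordering, every CAD adapted to $P_G$ has at least $2^{2^{t-2}/n}$ cells, and $\mathrm{fme}(P_G,<)\ge2^{2^{t-2}/n}$.*

**Extending to affine coordinates.** One might hope to do better by projecting along directions other than the coordinate axes. We rule this out in the worst case. The idea is that every sequence of projection directions becomes close to a sequence of axes after a suitable rescaling. For an integer $R\ge2$, let $P_{G,R}$ consist of the variables $x_v$ and the polynomials

$$R^{n-a}x_u-2R^{n-b}x_v-jR^n ,$$

where $(u,v)$ runs over the ordered pairs of adjacent vertices, $1\le a,b\le n$, and $j\in\{0,1\}$. This is a linear binary system on $G$ with at most $n+4n^2|E|$ members.

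**Theorem 4.** *Let $G$ be as in Thm. 3, and let $R$ be sufficiently large in terms of $G$. For every invertible real affine substitution $x=Cy+e$, every CAD in the coordinates $y$ that is adapted to $P_{G,R}$ has at least $2^{\lambda(G)}\ge2^{2^{t-2}/n}$ cells.*

*Proof.* *Step 1: stability.* Fix an ordering. For a matrix $\Lambda$ near the identity $I$, let $\mathcal A_1(\Lambda)$ consist of the hyperplanes $p(\Lambda y)=0$ with $p\in P_G\cup\{x_1,\dots,x_n\}$. Define $\mathcal A_i(\Lambda)$ as before.

We claim that for each $H\in\mathcal A_i(I)$ there are affine functions $h_\Lambda(y_i,\dots,y_n)$, continuous in $\Lambda$, such that $h_I$ defines $H$ and $h_\Lambda$ defines a member of $\mathcal A_i(\Lambda)$ for all $\Lambda$ near $I$.

This is clear for $i=1$. Every $H\in\mathcal A_{i+1}(I)$ is the projection of $H'\cap H''$ for some $H',H''\in\mathcal A_i(I)$ with $H''$ nonvertical. If $H$ comes from a vertical hyperplane $H'$, take $H''=\{y_i=0\}$. Let $f_\Lambda,g_\Lambda$ be the functions for $H',H''$, and let $\alpha_\Lambda,\beta_\Lambda$ be their coefficients of $y_i$. Put

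$$h_\Lambda=\beta_\Lambda f_\Lambda-\alpha_\Lambda g_\Lambda .$$

Then $h_I$ defines $H$. Near $I$, we have $\beta_\Lambda\ne0$ and $h_\Lambda$ is nonconstant. If $\alpha_\Lambda=0$, then $h_\Lambda$ defines the projection of a vertical member of $\mathcal A_i(\Lambda)$. Otherwise it defines the projection of the intersection of two distinct nonvertical members. This proves the claim.

Being distinct and being nonvertical are open conditions. So by (3), for all $\Lambda$ near $I$, some $\mathcal A_i(\Lambda)$ with $i<n$ has at least $2^{L(G,<)}\ge2^{\lambda(G)}$ nonvertical members. There are finitely many orderings. For large $R$, this therefore holds for all of them whenever the entries of $\Lambda-I$ have absolute value at most $1/R$.

*Step 2: reduction to matrices near the identity.* After permuting the columns of $C$, the CAD eliminates $y_1,\dots,y_n$ in this order. Gaussian elimination with partial pivoting gives $C=\Pi\Lambda U$. Here $\Pi$ is a permutation matrix, $U$ is invertible and upper triangular, and $\Lambda$ is lower triangular with unit diagonal and entries of absolute value at most 1.

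Translations and invertible upper triangular substitutions preserve the cylinders at every level, so they map CADs to CADs with the same number of cells. We may thus assume that $e=0$ and $U=I$. Number the vertices so that $\Pi=I$.

Now put $x_i=R^ix_i'$ and $y_i=R^iy_i'$. Then $x'=\Lambda'y'$ with $\Lambda'_{ij}=R^{j-i}\Lambda_{ij}$, so the entries of $\Lambda'-I$ have absolute value at most $1/R$. Written in the variables $x'$, the system $P_{G,R}$ contains nonzero multiples of all members of $P_G$ and of all the variables. Its hyperplanes therefore include $\mathcal A_1(\Lambda')$. Step 1 and Lem. 5 finish the proof. ∎

For $K_n$, this gives $2^{2^{n-2}}$ cells in every affine coordinate system.

**The single exponential threshold.** Both hard systems have $n^{O(1)}$ linear members. Thms. 3 and 4 therefore give the following characterization.

**Corollary 1.** *For a class of graphs, each having an edge, the following are equivalent.*

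1. *The graphs in the class satisfy $\mathrm{td}_2(G)=O(\log n)$.*
2. *Every binary system on a graph in the class has a sign-invariant CAD with $(2sd)^{n^{O(1)}}$ cells in some ordering.*
3. *Statement 2 holds with "some affine coordinate system" in place of "some ordering".*
4. *Every linear binary system $P$ on a graph in the class has $\mathrm{fme}(P,<)\le(2s)^{n^{O(1)}}$ for some ordering.*

Condition 1 remains necessary when constraints may have more variables. A minor-closed class of unbounded treewidth contains all square grids [11], and these have $\mathrm{td}_2(G)\ge\sqrt n$. So within minor-closed classes, the constant treewidth assumed in [15] is necessary for a single exponential bound.

## 5 Hardness of Choosing an Ordering

The number $L(G,<)$ is easy to compute. By the previous sections, a good ordering for $P_G$ therefore reveals $\mathrm{td}_2(G)$ approximately. To show that this is hard, we adapt to 2-treedepth the construction that Bonnet, Neuen and Sokołowski [1] gave for treedepth.

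**The construction.** Write $\mathrm{vc}$ for the vertex cover number. We use the following consequence of [1, Lem. 4.1 and Thm. 4.3]. There is $\delta>0$ such that it is NP-hard to estimate $\mathrm{vc}(J)$ within additive error $\delta N$, where $J$ is a tripartite graph on $N$ vertices given with its parts $V_1,V_2,V_3$.

Given $J$, put $m=2N+3$. Form $G$ by adding disjoint cliques $Q_1,Q_2,Q_3$ of size $m$ and all edges between $Q_i$ and $V_i$ for each $i$. Then $n=7N+9$.

**Lemma 6.** *We have $\mathrm{vc}(J)+m-3\le\mathrm{td}_2(G)\le\mathrm{vc}(J)+m+1$.*

*Proof.* After a minimum vertex cover of $J$ is deleted, each component consists of some $Q_i$ and an independent set. Such a component has 2-treedepth at most $m+1$. This gives the upper bound.

For the lower bound, let $X$ be a set of at most $2N$ vertices. Each $Q_i\setminus X$ is a clique with at least three vertices, so it lies in exactly one block of $G-X$. Call a block *rich* if it contains at least two of these cliques. There is at most one rich block.

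Suppose that there is none. For $i\ne j$, two disjoint edges between $V_i\setminus X$ and $V_j\setminus X$ would give a cycle through an edge of $Q_i\setminus X$ and an edge of $Q_j\setminus X$, and hence a rich block. So a single vertex covers all edges between these two sets. It follows that

$$|X\cap V(J)|\ge\mathrm{vc}(J)-3.\tag{4}$$

Now start with $X=\emptyset$. As long as $|X|<2N$ and $G-X$ has a rich block $B$, add to $X$ a vertex $v\in B$ with $\mathrm{td}_2(B-v)=\mathrm{td}_2(B)-1$. The next rich block, if there is one, is a subgraph of $B-v$. By induction, $\mathrm{td}_2(G)\ge|X|+\mathrm{td}_2(B-v)$ after each step.

If no step is made, then (4) gives $\mathrm{vc}(J)\le3$, and the bound $\mathrm{td}_2(G)\ge m$ suffices. Otherwise consider the last step. The graph $B-v$ contains $Q_i\setminus X$ for two indices $i$, and for both of them

$$\mathrm{td}_2(G)\ge|X|+|Q_i\setminus X|=m+|X\setminus Q_i| .$$

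If no rich block remains, apply (4). If $|X|=2N$, one of the two indices satisfies $|X\setminus Q_i|\ge N\ge\mathrm{vc}(J)$. ∎

**The reduction.** Let $\mathrm{OPT}$ be the minimum of $\mathrm{cad}(P_G,<)$ over all orderings.

**Theorem 5.** *There is $\varepsilon>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds for every system $P_G$ an ordering with*

$$\mathrm{cad}(P_G,<)\le\mathrm{OPT}^{\,2^{\varepsilon n}} .$$

*The same holds with $\mathrm{fme}$ in place of $\mathrm{cad}$, here and in the definition of $\mathrm{OPT}$.*

*Proof.* Take $\varepsilon=\delta/8$. Run such an algorithm on the graph $G$ built from $J$, and compute $L=L(G,<)$ for the ordering it returns. Put $t=\mathrm{td}_2(G)$. Since $|P_G|\le2n^2$, Prop. 2 and Thm. 3 give

$$2^L\le(2n^3)^{2^tn^4\,2^{\varepsilon n}}.$$

Together with Thm. 2, this yields

$$t-2-\log n\le\log L\le t+\varepsilon n+O(\log n).$$

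By Lem. 6, the integer $\lfloor\log L\rfloor-m$ differs from $\mathrm{vc}(J)$ by at most $7\varepsilon N+O(\log N)$. This is less than $\delta N$ for large $N$, and small instances can be solved directly. The argument for FME is identical. ∎

The form of this bound is optimal up to the value of $\varepsilon$. Indeed, $L(G,<)\le2^{n-2}$ and Prop. 1 show that every ordering achieves $\mathrm{OPT}^{2^{n+O(\log n)}}$.

## 6 Conclusion

For constraints in at most two variables, of polynomial number and degree, the optimal worst-case double exponent of CAD and of FME without redundancy removal equals the 2-treedepth of the primal graph, up to an additive $O(\log n)$. Affine changes of coordinates do not lower it for CAD, and orderings that approach it are NP-hard to find.

Two questions remain open. With three or more variables per constraint, our lower bounds still apply, but the proof of Prop. 1 does not. The worst case on a given graph then lies between the 2-treedepth bound proved here and the height bound of [8], and we have not determined it. Also, Thm. 4 gives no bound on $R$, and we do not know whether coefficients of polynomial bit length suffice there.
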